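\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cPA}{\mathcal{P}_{\mathrm{AFT}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\St}{\widetilde{S}}
\newcommand{\bh}{\widehat{\beta}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sech}{sech}

\title{Minimax detection exponents for checking semiparametric\\ accelerated failure time models\\ under covariate-dependent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a misspecification of the semiparametric accelerated failure time (AFT) model can be detected uniformly from $n$ right-censored observations. A misspecification is measured by the Kolmogorov distance, over a fixed follow-up period, between the model and the joint law of the failure time and $p$ bounded covariates. Censoring is conditionally independent, with an unknown hazard that lies in a H\"older ball of order $s$ as a function of the covariates. The failure time law is unrestricted. No test can detect all departures of smaller order than $n^{-\min\{1/2,\,3s/(2p)\}}$, or $n^{-\min\{1/2,\,2s/p\}}$ when the covariate density has a given bound. For $s>0$ we construct a test that attains these rates up to logarithmic factors and keeps its level uniformly over all regression coefficients and error distributions. For $0<s<p$ we also construct alternatives, at any distance $o(n^{-s/(2p)})$, under which the cumulative martingale residual process of Choi, Bae, Yan and Kang, based on the Gehan estimator or its induced smoothed version, has the same weak limit as under a correct model. For example, with five covariates of bounded density and a Lipschitz censoring hazard, their unstandardized statistics need at least of order $\varepsilon^{-10}$ subjects to detect every departure of size $\varepsilon$, while the optimal number is $\varepsilon^{-5/2}$ up to a logarithm.
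\end{abstract}

\section{Introduction}\label{sec:intro}

The semiparametric accelerated failure time (AFT) model is a linear regression for the logarithm of a failure time in which the error distribution is unknown. It is commonly fitted by the Gehan rank estimator \citep{jin2003} or its induced smoothed version \citep{brown2007}. Neither estimator needs a model for the censoring time, which may depend on the covariates.

The same is true of the usual model checks. \citet{lin1993} introduced cumulative sums of martingale residuals for the Cox model, and \citet{novak2013} adapted them to the AFT model. \citet{choi2023} let the sums vary in both time and covariates, and derived omnibus, link function and functional form tests of Kolmogorov type. Their Theorem~1 asserts consistency against every misspecification. \citet{bae2025} subsequently gave a faster resampling scheme for the same process.

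Consistency against each fixed alternative leaves three questions open, and we know of no earlier answer to them. First, when a model passes a check, how large can the error in its survival probabilities still be? Without censoring, a Kolmogorov-type test excludes errors of larger order than $n^{-1/2}$. With censoring, the martingale residuals weight a departure by the unknown probability of remaining under observation, and this weight can hide it. Second, do the cumulative sums lose more than is unavoidable? Third, can the best possible rate be reached when the coefficients, the error law and the censoring law are all unknown?

We answer these questions for $p$ bounded covariates, conditionally independent censoring with a hazard that is H\"older of order $s$ in the covariates, and departures measured in Kolmogorov distance over a fixed follow-up period. Theorem~\ref{thm:lower} shows that no test improves on the rate
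\[
n^{-\min\{1/2,\;3s/(2p)\}}\quad\text{(any covariate law)},\qquad
n^{-\min\{1/2,\;2s/p\}}\quad\text{(bounded covariate density)}.
\]
In particular, if the censoring hazard is only assumed bounded, no test is uniformly consistent against all departures of a small fixed size. Theorem~\ref{thm:blind} shows that, for $0<s<p$ and either Gehan estimator, the process of \citet{choi2023} can retain its null limit at any distance $o(n^{-s/(2p)})$. Theorem~\ref{thm:upper} gives, for $s>0$, a test that attains the displayed rates up to logarithmic factors. The smoothness needed for the exponent $1/2$ is therefore $p/3$ or $p/4$, while the unstandardized cumulative-sum statistics need at least $p$.

Several ideas come from other settings. \citet{robins1997} showed that an unknown and rough observation probability obstructs uniformly consistent estimation. \citet{robins2009} obtained estimation lower bounds by perturbing that probability and a regression function with common random signs. Our basic example applies this device to a pair of hazards, and is an explicit instance of the nonidentifiability found by \citet{tsiatis1975}. For $s=1$, our nonparametric exponents are those obtained by \citet{doba2011} for testing distributions in earth mover's distance. We follow their use of nested grids; see also \citet{tang2023} for two-sample tests against smooth discriminators. The mixture of heavy and light cells in our lower bound is due to \citet{batu2000}, and our weighting of cells adapts a method of \citet{diakonikolas2016}. What is new here is the two-sided link between censored model checking and such testing problems, the treatment of the full semiparametric null hypothesis, and the example for the residual process.

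Section~\ref{sec:model} describes the model and the distance. Section~\ref{sec:limits} presents the lower bound, the example and the test. Section~\ref{sec:compare} compares the resulting sample sizes, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\section{Semiparametric AFT model and size of a misspecification}\label{sec:model}

Let $T>0$ and $C>0$ be the failure and censoring times, and let $Z\in[0,1]^p$ be a covariate vector with law $H$. We observe $n$ independent copies of $(X,\Delta,Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. Write $S(t\mid z)=P(T>t\mid Z=z)$ and $G(t\mid z)=P(C>t\mid Z=z)$. The AFT model states that $\log T=-Z^\top\beta_0+\epsilon$ with $\epsilon$ independent of $Z$, that is,
\begin{equation}\label{eq:aft}
S(t\mid z)=S_0\big(te^{z^\top\beta_0}\big).
\end{equation}

Put $e_i(\beta)=\log X_i+Z_i^\top\beta$, $N_i(x,\beta)=\Delta_iI\{e_i(\beta)\le x\}$ and $Y_i(x,\beta)=I\{e_i(\beta)\ge x\}$. The Gehan estimating function is
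\begin{equation}\label{eq:gehan}
U(\beta)=n^{-1}\sum_{i\ne j}\Delta_i(Z_i-Z_j)I\{e_j(\beta)\ge e_i(\beta)\}.
\end{equation}
Induced smoothing replaces the indicator by $\Phi[n^{1/2}\{e_j(\beta)-e_i(\beta)\}/|Z_i-Z_j|]$, where $\Phi$ is the standard normal distribution function. Both estimating functions are negative subgradients of convex functions, and $\bh$ denotes a minimizer of either convex function. Let $\widehat\Lambda(x,\beta)$ be the Nelson--Aalen estimator computed from the pairs $(e_i(\beta),\Delta_i)$. The process of \citet{choi2023} is
\begin{equation}\label{eq:W}
W(x,z)=n^{-1/2}\sum_{i=1}^nI(Z_i\le z)\Big\{N_i(x,\bh)-\int_{-\infty}^xY_i(y,\bh)\,d\widehat\Lambda(y,\bh)\Big\}.
\end{equation}
Their unstandardized omnibus statistic is $\sup_{x,z}|W(x,z)|$. The link function statistic fixes $x=\infty$. The functional form statistic also fixes all but one coordinate of $z$ at its largest value.

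We scale the follow-up period to $[0,1)$. For $s>0$, let $\ell=\lceil s\rceil-1$, and let $\|g\|_s$ be the largest among the supremum norms of the derivatives of $g$ of order at most $\ell$ and the $(s-\ell)$-H\"older constants of its derivatives of order $\ell$. Let $\|g\|_0=\sup|g|$. Fix $s\ge0$, $L>0$ and $A\in[1,\infty]$, and let $\cP$ be the set of laws satisfying the following conditions.
\begin{itemize}
\item[C1] $T$ and $C$ are independent given $Z$.
\item[C2] For $t<1$, $G(t\mid z)=\exp\{-\int_0^t\mu(v\mid z)\,dv\}$, where $\mu\ge0$ is measurable and $\|\mu(v\mid\cdot)\|_s\le L$ for every $v<1$.
\item[C3] If $A<\infty$, then $H$ has a density bounded by $A$. If $A=\infty$, then $H$ is arbitrary.
\end{itemize}
Condition C2 allows all remaining subjects to be censored at time 1. Nothing is assumed about the law of $T$ given $Z$. Let $\cPA\subset\cP$ consist of the laws satisfying \eqref{eq:aft}. Let $\cE\subset\cPA$ consist of those under which $T$, $C$ and $Z$ are independent, and $T$ and $C$ are exponential with rates $1$ and $L/2$.

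A \emph{fit} is a measurable function $\St(t\mid z)\in[0,1]$ that is right-continuous and nonincreasing in $t$, with $\St(0\mid z)=1$. It is an \emph{AFT fit} if it has the form \eqref{eq:aft} for some $\beta_0$ and $S_0$. Define
\begin{equation}\label{eq:dist}
D_P(\St)=\sup_{t<1,\,z}\big|P(T>t,\,Z\le z)-\E\{\St(t\mid Z)I(Z\le z)\}\big|,\qquad
d(P)=\inf_{\text{AFT fits }\St}D_P(\St).
\end{equation}
Thus $d(P)$ is the smallest worst-case error with which an AFT model can reproduce the probabilities $P(T>t,Z\le z)$ during follow-up.

If $T$ were always observed, the empirical version of $d(P)$ would be within $O_P(n^{-1/2})$ of $d(P)$, uniformly in $P$. Indeed, for fixed $t$ an AFT fit is a mixture of indicators of half-spaces in $z$, so only a Vapnik--Chervonenkis class of sets is involved. Any slower rate is therefore caused by censoring. The rate that we find is
\begin{equation}\label{eq:rate}
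\rho_n=n^{-\min\{1/2,\;\gamma s/p\}},\qquad
\gamma=\begin{cases}3/2,&A=\infty,\\ 2,&A<\infty.\end{cases}
\end{equation}
Throughout, $p$, $s$, $L$ and $A$ are fixed, and constants may depend on them.

\section{Limits of model checking}\label{sec:limits}

\subsection{Lower bound for all tests}\label{sec:lower}

We begin with an explicit way in which censoring hides a departure. Let $0<b\le\min(1/2,L/4)$. For $\sigma\in[-1,1]$ and $t\ge0$, put $\theta=(1/2+b)\sigma t$, and let $T$ and $C$ be independent with hazards
\begin{equation}\label{eq:pair}
\lambda_\sigma(t)=1+\tfrac12\sigma(1+\tanh\theta),\qquad
\mu_\sigma(t)=\tfrac12L+b\sigma(1+\tanh\theta).
\end{equation}
Let $S_\sigma$ be the survival function of $T$.

\begin{lemma}\label{lem:pair}
The law of $(X,\Delta)$ under \eqref{eq:pair} has density $1+u_\sigma$ with respect to its law at $\sigma=0$, where $u_{-\sigma}=-u_\sigma$ and $|u_\sigma|\le1$. Moreover,
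\[
\tfrac12\{S_\sigma(1/2)+S_{-\sigma}(1/2)\}\le e^{-1/2}-b\sigma^2/40 .
\]
\end{lemma}

An equal mixture of the types $\sigma$ and $-\sigma$ thus produces exactly the same observations as the exponential model, although its survival probability is lower. If $\sigma$ oscillates with the covariates on a scale $h$, condition C2 permits $b$ of order $h^s$. The loss in survival is then of order $h^s$. The following theorem results from choosing $h$ so small that no test can resolve the oscillation.

\begin{theorem}\label{thm:lower}
Let $s\ge0$ and $\eta>0$. There is $c>0$ such that, for all large $n$, every test $\psi$ based on $n$ observations satisfies
\[
\inf\{\E_P\psi:\ P\in\cP,\ d(P)\ge c\rho_n\}\ \le\ \sup_{P\in\cE}\E_P\psi+\eta .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}, which also proves Lemma~\ref{lem:pair}.
\end{proof}

The level is required only on $\cE$, so the bound holds even if the null hypothesis specifies the coefficients, the error law and the censoring law. For $s=0$ we have $\rho_n=1$. In that case consistency against every misspecification cannot be made uniform by any test.

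\subsection{Multi-parameter residual process}\label{sec:blind}

The process \eqref{eq:W} sums residuals over orthants, and an oscillation of scale $h$ can cancel over every orthant up to an error $h^p$. It therefore misses much larger departures than those of Theorem~\ref{thm:lower}. Let $P_0\in\cE$ be the law with uniform covariates.

\begin{theorem}\label{thm:blind}
Let $0<s<p$ and $0<\varepsilon_n=o(n^{-s/(2p)})$. There are laws $P_n\in\cP$, with uniform covariates and with $d(P_n)\ge\varepsilon_n$ for large $n$, such that the following holds. For the Gehan estimator and for its induced smoothed version, $W$ converges weakly in $\ell^\infty([-\infty,\infty]\times[0,1]^p)$ to the same tight zero-mean Gaussian process under $P_n$ as under $P_0$.
\end{theorem}

\begin{corollary}\label{cor:blind}
In the setting of Theorem~\ref{thm:blind}, consider a test that rejects when the unstandardized omnibus, link function or functional form statistic exceeds a critical value $\widehat c_n$.
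\begin{itemize}
\item[(a)] If $\widehat c_n$ converges in probability to the same positive constant under $P_0$ and $P_n$, then the power at $P_n$ and the size at $P_0$ have the same limit.
\item[(b)] If only $P_n(\widehat c_n\ge c)\to1$ for some $c>0$, then the limit superior of the power at $P_n$ is less than one.
\end{itemize}
\end{corollary}
\begin{proof}
Both results are proved in Appendix~\ref{app:blind}.
\end{proof}

Although the hazards under $P_n$ oscillate, the departure that is missed is a coarse one. Subjects in the middle third of the first covariate have a lower probability of surviving to time $1/2$ than those in both outer thirds, by an amount of order at least $\varepsilon_n$. No linear predictor can produce this pattern. For $\varepsilon_n\gg n^{-1/2}$, three sample proportions would reveal it if there were no censoring.

\subsection{A test that attains the limit}\label{sec:upper}

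\subsubsection{Residuals}

For a fit $\St$ and $v\le t$, let $R(v,t\mid z)=\St(t\mid z)/\St(v\mid z)$, with $0/0=0$. For $0\le v<t<1$, define
\begin{equation}\label{eq:xi}
\xi_{v,t}=I(X>v)R(v,t\mid Z)-I(X>t)-(1-\Delta)I(v<X\le t)R(X,t\mid Z),
\end{equation}
and put $\xi_{v,t}=0$ for $v\ge t$. For a subject at risk after $v$, this is the fitted probability of surviving to $t$ minus the survival indicator, which is imputed if the subject is censored. Clearly $|\xi_{v,t}|\le1$. Write
\[
\bar\xi_{v,t}(z)=\E(\xi_{v,t}\mid Z=z),\qquad \err(z)=\sup_{t<1}|\St(t\mid z)-S(t\mid z)|.
\]

\begin{lemma}\label{lem:identity}
Under C1 and C2, $|\bar\xi_{v,t}(z)|\le4\err(z)$ and, for $0<t<1$,
\begin{equation}\label{eq:identity}
\St(t\mid z)-S(t\mid z)=\bar\xi_{0,t}(z)+\int_0^1\bar\xi_{v,t}(z)\,\frac{\mu(v\mid z)}{G(v\mid z)}\,dv .
\end{equation}
\end{lemma}

The identity is a form of inverse probability of censoring weighting \citep{robins1992}. We do not estimate the weight $\mu/G$. We use only its smoothness: if $D_P(\St)$ is large, the residuals must be correlated with a piecewise polynomial on one of a sequence of grids.

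\subsubsection{Test of a given fit}

Let $s>0$, and take $2m$ observations, $m\ge2$. Put $k_j=2^{jp}$, and let $J$ be the largest integer with $k_J\le m^\gamma$. For $0\le j\le J$, let $\mathcal Q_j$ be the partition of $[0,1]^p$ into $k_j$ dyadic cubes. For $Q\in\mathcal Q_j$, let $\phi_Q(z)$ be the vector of monomials of degree at most $\ell$ in the coordinates that map $Q$ onto the unit cube. We set $\phi_Q=0$ outside $Q$, and divide it by the square root of the number of monomials, so that $|\phi_Q|\le1$.

Let $n_Q$ be the number of the last $m$ observations with covariates in $Q$, and let $w_Q=m/(1+n_Q)$. Put $v_r=r/m$ for $0\le r<m$, $\nu_0=1$, and $\nu_r=1/m$ for $r\ge1$. With $\xi_{i,v,t}$ denoting \eqref{eq:xi} for subject $i$, the first $m$ observations give
\begin{equation}\label{eq:T}
\begin{gathered}
f_{ir}(t,z)=\Big(w_Q^{1/2}\phi_Q(Z_i)\,\xi_{i,v_r,t}\,I(Z_i\le z)\Big)_{Q\in\mathcal Q_j},\\
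\mathcal T_j(t,z)=\frac1{m(m-1)}\sum_{r=0}^{m-1}\nu_r\sum_{i\ne i'}f_{ir}(t,z)^\top f_{i'r}(t,z).
\end{gathered}
\end{equation}
Set $\kappa_j=\{1+\min(j,J-j)\}^2$ and $\omega_j=\{\min(k_j,m)\min(1,Am/k_j)\}^{1/2}$. The fit is rejected if
\begin{equation}\label{eq:rule}
\sup_{t<1,\,z}\mathcal T_j(t,z)>K_1\kappa_j\omega_j/m\qquad\text{for some }j\le J .
\end{equation}

\begin{proposition}\label{prop:fit}
Let $s>0$, $\eta>0$ and $K_0>0$. There are constants $K_1$ and $K_2$ such that, for every $m\ge2$, every $P\in\cP$ and every nonrandom fit $\St$, the rule \eqref{eq:rule} rejects
\begin{itemize}
\item[(a)] with probability at most $\eta$ if $\int\err^2dH\le K_0/m$;
\item[(b)] with probability at least $1-\eta$ if $D_P(\St)\ge K_2\rho_m$.
\end{itemize}
In the boundary case $A<\infty$, $s=p/4$, replace $\rho_m$ by $\rho_m(\log m)^2$.
\end{proposition}

\subsubsection{Test procedure for the AFT model}

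The whole model is tested as follows.
\begin{enumerate}
\item Set aside $\lfloor n/2\rfloor$ training observations. For each $\beta\in\mathbb R^p$, compute from them the Kaplan--Meier estimator $\widehat S_\beta$ based on $(X_ie^{Z_i^\top\beta},\Delta_i)$, held constant after the last observation. Let $\St_\beta(t\mid z)=\widehat S_\beta(te^{z^\top\beta})$.
\item From the other observations form $B=\lceil K_3\log n\rceil$ disjoint blocks of size $2m$, where $m=\lfloor n/(4B)\rfloor$.
\item Apply \eqref{eq:rule} to $\St_\beta$ in every block.
\item Reject the model if, for every $\beta$, more than half of the blocks reject $\St_\beta$.
\end{enumerate}
The decisions are constant in $\beta$ on each of $O(n^{4p})$ polyhedra, so the procedure is finite.

\begin{theorem}\label{thm:upper}
Let $s>0$ and $0<\alpha<1/2$.
\begin{itemize}
\item[(a)] There are constants $K_1$, $K_3$ and $K$ such that, for all large $n$, the procedure rejects with probability at most $\alpha$ under every $P\in\cPA$, and with probability at least $1-\alpha$ under every $P\in\cP$ with $d(P)\ge K\rho_{n/\log n}$.
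\item[(b)] Let $\mathcal N\subset\cPA$ be a family on which some estimated AFT fit satisfies $n\int\err^2dH=O_P(1)$ uniformly. Then there are a constant $K$ and, for all large $n$, a test with level $\alpha$ on $\mathcal N$ and power at least $1-\alpha$ at every $P\in\cP$ with $d(P)\ge K\rho_n$. This applies to the family of all laws in $\cPA$ with a given $\beta_0$, and hence to $\cE$.
\end{itemize}
In the boundary case $A<\infty$, $s=p/4$, both separations are multiplied by $(\log n)^2$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:identity} and Proposition~\ref{prop:fit} are proved in Appendix~\ref{app:fit}, and the theorem in Appendix~\ref{app:upper}.
\end{proof}

Part (a) and Theorem~\ref{thm:lower} identify the minimax exponent for the full model. The level in part (a) requires no density for the error, no bound on $\beta_0$ and no identifiability of $\beta_0$. Part (b) shows that, outside the boundary case, the bound of Theorem~\ref{thm:lower} for the family $\cE$ is sharp up to a constant.

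\section{Comparison of sample sizes}\label{sec:compare}

Up to logarithmic factors, the number of subjects needed to detect every departure of size $\varepsilon$ is $\varepsilon^{-\max\{2,\,p/(\gamma s)\}}$. For $0<s<p$, the statistics in Corollary~\ref{cor:blind} cannot do so with $o(\varepsilon^{-2p/s})$ subjects. This number is the cube of the optimal one when the covariate law is arbitrary and $s\le p/3$. It is the fourth power when the covariate density is bounded and $s\le p/4$. Table~\ref{tab:exp} lists the exponents for a Lipschitz censoring hazard. The column $p=5$ has the dimension of the primary biliary cirrhosis model checked by \citet{choi2023}. These are worst-case orders and imply nothing about that particular data set.

\begin{table}[htp]
\centering
\caption{Exponent of $1/\varepsilon$ in the sample size needed to detect all $P\in\cP$ with $d(P)\ge\varepsilon$, for $s=1$. The last row is a lower bound, in the sense of Corollary~\ref{cor:blind}.}\label{tab:exp}
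\medskip
\begin{tabular}{lccccc}
\toprule
Number of covariates $p$&2&3&4&5&6\\
\midrule
Optimal test, bounded covariate density&2&2&2&$5/2$&3\\
Optimal test, arbitrary covariate law&2&2&$8/3$&$10/3$&4\\
Unstandardized suprema of $W$, uniform covariates&4&6&8&10&12\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Under C1--C3, the accuracy that a check of the AFT model can certify is governed by the smoothness of the censoring hazard, even though fitting the model requires no such smoothness. We have found the optimal exponent and shown that, for $0<s<p$, unstandardized suprema of cumulative martingale residuals fall short of it by a power of $n$. The proof of Theorem~\ref{thm:lower} uses only that the model contains $\cE$ and that its fits are monotone in the first covariate. That theorem therefore holds for the Cox model as well.

Some questions remain. We do not know whether the logarithmic factors in Theorem~\ref{thm:upper} are needed. Our test is designed to establish a rate, and a practical version would need resampled critical values and a cheaper search over $\beta$. Theorem~\ref{thm:blind} concerns the observed process, and we have not analysed the resampled critical values, which enter Corollary~\ref{cor:blind} through its hypotheses. Nor does it cover the least-squares estimator, or standardization by an estimated variance that may approach zero. Theorem~\ref{thm:lower} applies to all of these variants.

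\appendix
\section{Appendix}

We write $a\lesssim b$ when $a$ is at most a constant times $b$. A class of functions with envelope $F$ is \emph{Euclidean} if its covering numbers at radius $\varepsilon\|F\|_{L_2(\Pi)}$ are bounded by a fixed polynomial in $1/\varepsilon$, uniformly over finitely supported laws $\Pi$. Indicators of half-spaces and orthants form such classes. So does a family of $[0,1]$-valued functions that is monotone in one real parameter. Finite sums and products of bounded Euclidean classes are Euclidean, and so is the product of a Euclidean class with a fixed function. We use the following standard results, under the usual measurability conditions.
\begin{itemize}
\item[R1] For a Euclidean class, the expected supremum norm of the empirical process is at most a constant times $\|F\|_{L_2(P)}$. If $F$ is bounded, the empirical process is asymptotically $L_2(P)$-equicontinuous, uniformly in $P$ \citep[Theorems 2.14.1 and 2.8.3]{vdv1996}.
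\item[R2] For a Euclidean class of symmetric kernels in two variables, the degenerate terms in the Hoeffding decompositions of the $U$-statistics from $m$ observations have expected supremum norm at most a constant times $\|F\|_{L_2(P\times P)}/m$ \citep{nolan1987,chen2020}. The constants in R1 and R2 depend only on the covering bound.
\item[R3] If a class of events has at most $\mathcal S$ traces on any $B$ points, then their frequencies in $B$ independent trials are all within $\varepsilon$ of their probabilities, except on an event of probability at most $8\mathcal Se^{-B\varepsilon^2/32}$ \citep[Theorem 12.5]{devroye1996}.
\item[R4] If convex random functions equal $a^\top\Omega a/2-a^\top V_n+o_P(1)$ at each $a$, with $\Omega$ positive definite and $V_n=O_P(1)$, then their minimizers equal $\Omega^{-1}V_n+o_P(1)$ \citep{hjort1993}.
\item[R5] For independent uniform variables $V_1,\dots,V_n$, $\sup_{0<v\le1}nv/\max(1,\#\{i:V_i<v\})=O_P(1)$ \citep{wellner1978}.
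\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
For $\sigma<0$ we have $0<1+\tanh\theta\le1$. Hence $\lambda_\sigma\ge1/2$ and $\mu_\sigma\ge L/4$ for all $\sigma$. Since $\int_0^\theta(1+\tanh y)\,dy=-\log(1-\tanh\theta)$, with $\vartheta=1/(1+2b)$ we get
\[
S_\sigma(t)=e^{-t}(1-\tanh\theta)^{\vartheta},\qquad P(C>t)=e^{-Lt/2}(1-\tanh\theta)^{1-\vartheta}.
\]
Multiplying the product of these two functions by the hazard of the observed event gives
\[
u_\sigma(t,\delta)=-\tanh\theta+\sigma\{\delta/2+2b(1-\delta)/L\}\sech^2\theta .
\]
This is odd in $\sigma$. Both $1+u_\sigma$ and $1-u_\sigma$ are densities, so $|u_\sigma|\le1$.

For $0<\vartheta<1$, all binomial coefficients $\binom{\vartheta}{2i}$ with $i\ge1$ are negative. Therefore
\[
\tfrac12\{(1-y)^\vartheta+(1+y)^\vartheta\}\le1-\tfrac12\vartheta(1-\vartheta)y^2,\qquad |y|<1 .
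\]
At $t=1/2$ we have $|\theta|\le1/2$, so $|\tanh\theta|\ge0.9|\theta|$, and $\vartheta(1-\vartheta)\theta^2=b\sigma^2/8$. The claim follows because $0.81e^{-1/2}/16>1/40$.
\end{proof}

\paragraph{Distance from the model.}
Let $I_1,I_2,I_3$ be the slabs in which $z_1$ lies in the first, second and last third of $[0,1]$, and put $\pi_l=P(T>1/2,Z\in I_l)$. Suppose that $H$ has a density with period $1/3$ in $z_1$. For any AFT fit, the three numbers $\int_{I_l}\St(1/2\mid z)\,dH$ are monotone in $l$, so the second is at least the minimum of the other two. Each is within $2D_P(\St)$ of the corresponding $\pi_l$. Consequently
\begin{equation}\label{eq:slab}
d(P)\ge\{\min(\pi_1,\pi_3)-\pi_2\}/4 .
\end{equation}

\paragraph{The rate $n^{-1/2}$.}
Modify $P_0$ by giving $T$ the hazard $1+\varepsilon$ on $I_2$, where $0<\varepsilon\le1$. The resulting law $P$ is in $\cP$, and $d(P)\gtrsim\varepsilon$ by \eqref{eq:slab}. The Kullback--Leibler divergence of $P_0$ from $P$ is at most $\varepsilon-\log(1+\varepsilon)\le\varepsilon^2/2$. By Pinsker's inequality, the laws of the two samples are within $\eta$ in total variation when $\varepsilon=\eta n^{-1/2}$. It remains to obtain the rate $n^{-\gamma s/p}$.

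\paragraph{A family of alternatives.}
Let $1/(3h)$ be an integer, and divide $[0,1]^p$ into cubes of side $h$. Put two cubes in the same \emph{group} if they differ by a vector in $\frac13\mathbb Z^p$. There are $k=(3h)^{-p}$ groups. Each has $3^p$ cubes, exactly one of which lies in $[1/3,2/3]^p$. Let $z^{(l)}$ be the lower corner of that cube in group $l$. Fix a nonzero infinitely differentiable function $\varphi_1$, with compact support in $(0,1)$, $|\varphi_1|\le1$ and $\varphi_1(1-y)=-\varphi_1(y)$. Put $\varphi(y)=\prod_{q=1}^p\varphi_1(y_q)$. For signs $\iota_l\in\{-1,0,1\}$, define
\begin{equation}\label{eq:sigma}
\sigma(z)=\sum_{l=1}^k\iota_l\,\varphi\{(z-z^{(l)})/h\},\qquad b=c_0h^s .
\end{equation}
Let $H$ be uniform within each group. Given $Z=z$, let $T$ and $C$ follow \eqref{eq:pair} with $\sigma=\sigma(z)$.

For $t<1$, the derivatives of order $i$ in $z$ of $\sigma(z)(1+\tanh\theta)$ are $O(h^{-i})$, uniformly in $t$ and in the signs. The norm $\|\cdot\|_s$ of this function is thus $O(h^{-s})$, and C2 holds if $c_0$ is a small constant. Within each cube, $\sigma(Z)$ has a symmetric distribution. By Lemma~\ref{lem:pair}, $\pi_1=\pi_3=e^{-1/2}/3$ and $\pi_2\le e^{-1/2}/3-(b/40)\int\sigma^2dH$. Now \eqref{eq:slab} yields
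\begin{equation}\label{eq:far}
d(P)\gtrsim h^s\,H(\text{union of the groups with }\iota_l\ne0).
\end{equation}

\paragraph{Two mixtures.}
Take the smallest admissible $k\ge Kn^\gamma$, with $K$ a large constant, and put $\tau=n/k\le1$. Then $h^s\asymp n^{-\gamma s/p}$. If $A<\infty$, call every group light. If $A=\infty$, let each group independently be heavy with probability $\tau$, and light otherwise. Give weight $1/n$ to a heavy group and $1/k$ to a light one. Let $\Sigma\ge1$ be the total weight, and let $H$ give each group its weight divided by $\Sigma$. For $A<\infty$ this is the uniform law, so C3 holds in both cases.

In the null mixture all signs are zero, so that every component is in $\cE$. In the alternative mixture, heavy groups have sign zero and light groups have independent uniform signs $\pm1$. With probability tending to one there are at most $2n$ heavy groups. On that event $\Sigma\le3$ and, for large $n$, the light groups have $H$-mass at least $1/6$. Then \eqref{eq:far} gives $d(P)\ge cn^{-\gamma s/p}$, with $c>0$ depending on $K$.

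Suppose that a Poisson number of subjects, with mean $2n\Sigma$, is observed. Under both mixtures the data in different groups are then independent. A group is light and contains $N$ subjects with some probability $l_N\le(2\tau)^N/N!$. It is heavy and contains $N$ subjects with probability $h_N$, where $h_N=\tau e^{-2}2^N/N!$ if $A=\infty$, and $h_N=0$ otherwise. By Lemma~\ref{lem:pair}, the likelihood ratio for $N$ subjects in a light group is
\[
\mathcal L_N=\frac12\prod_{i=1}^N(1+u_i)+\frac12\prod_{i=1}^N(1-u_i),
\]
where, under the null, the $u_i$ are independent with mean zero and $|u_i|\le1$. Hence $\mathcal L_0=\mathcal L_1=1$, and $\E(\mathcal L_N-1)^2\le2^N$ under the null. The likelihood ratio of the two mixtures in one group is $1+l_N(\mathcal L_N-1)/(l_N+h_N)$. Their chi-squared divergence in that group is therefore at most
\[
\sum_{N\ge2}\frac{2^Nl_N^2}{l_N+h_N}\le
\begin{cases}
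\sum_{N\ge2}(4\tau)^N/N!\le e^4\tau^2,&A<\infty,\\[2pt]
e^2\sum_{N\ge2}4^N\tau^{2N-1}/N!\le e^6\tau^3,&A=\infty .
\end{cases}
\]
Over the $k$ groups, the divergence is at most $\exp(e^4n^2/k)-1$ or $\exp(e^6n^3/k^2)-1$, respectively. For large $K$ the mixtures are thus within $\eta/2$ in total variation.

Given a test $\psi$, put the Poisson sample in random order and apply $\psi$ to its first $n$ members, accepting if there are fewer. As $\Sigma\ge1$, there are fewer with probability at most $2/n$. This test has rejection probability at most $\sup_{\cE}\E_P\psi$ under the null mixture. Under the alternative mixture its rejection probability is at least $\inf\{\E_P\psi:P\in\cP,\ d(P)\ge cn^{-\gamma s/p}\}-o(1)$, uniformly in $\psi$. This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}\label{app:blind}

Let $P_n$ be the law defined by \eqref{eq:sigma}, with $H$ uniform and all signs equal to $1$. By \eqref{eq:far}, we can choose $h=h_n\asymp\varepsilon_n^{1/s}$ so that $d(P_n)\ge\varepsilon_n$ for large $n$. Then $n^{1/2}h^p\to0$. The density of one observation with respect to $P_0$ is $1+u_n$, where $u_n(y,t,\delta)=u_{\sigma(y)}(t,\delta)$ and $|u_n|\le1$.

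Reflecting one coordinate within a grid cube changes the sign of $u_n$. An orthant $[0,z]$ meets a grid cube in a box, and $u_n$ integrates to zero over this box if the box has full length in some coordinate. At most one box of positive volume has full length in no coordinate. This gives the first of the bounds
\begin{equation}\label{eq:cancel}
\Big|\int_{[0,z]}u_n(y,t,\delta)\,dy\Big|\le h^p,\qquad
\Big|\int_{[0,z]}y_q\,u_n(y,t,\delta)\,dy\Big|\le2h^p ,
\end{equation}
and the second follows from $y_q=\int_0^1I(y_q>w)\,dw$. The first integral vanishes for $z=(1,\dots,1)$, so $(X,\Delta)$ has the same law under $P_n$ as under $P_0$. Linear combinations of orthant indicators are dense in $L_1$. Hence $\int g(y)u_n(y,t,\delta)\,dy\to0$ for every integrable $g$, and $\E_{P_n}g\to\E_{P_0}g$ for every bounded function $g$ of one observation.

Let $q_n(x,\delta\mid y)$ be the conditional density of $(\log X,\Delta)$ under $P_n$, and let $q_0(x,\delta)$ be its density under $P_0$. We omit $\delta$ to denote the sum over $\delta$. The hazards \eqref{eq:pair} and their time derivatives are bounded, and $\lambda_\sigma\ge1/2$. Thus, uniformly in $n$ and $y$,
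\begin{equation}\label{eq:density}
q_n(x,\delta\mid y)\lesssim e^x\exp(-e^x/2),\qquad |\partial q_n(x,\delta\mid y)/\partial x|\lesssim1 .
\end{equation}
We now find the limit of $W$ under $P_n$. The argument also applies when $u_n=0$, and the limit involves only $P_0$, which proves the theorem.

\paragraph{Step 1: the counting and at-risk sums.}
For $a\in\mathbb R^p$, and with $H(z)=\prod_qz_q$, put
\[
W^N(x,z,a)=n^{-1/2}\sum_{i=1}^n\{I(Z_i\le z)-H(z)\}N_i(x,n^{-1/2}a).
\]
Define $W^Y$ in the same way with $Y_i$ in place of $N_i$. The martingale residuals sum to zero, so with $\widehat a=n^{1/2}\bh$,
\begin{equation}\label{eq:Wsplit}
W(x,z)=W^N(x,z,\widehat a)-\int_{-\infty}^xW^Y(y,z,\widehat a)\,d\widehat\Lambda(y,\bh).
\end{equation}
The summands belong to a fixed bounded Euclidean class. By R1 and $P_n\le2P_0$, their empirical process, centred under $P_n$, is asymptotically $L_2(P_0)$-equicontinuous. Its covariances converge to those under $P_0$, so it converges weakly to the $P_0$-Brownian bridge. The same equicontinuity shows that replacing $a$ by $0$ changes the centred parts of $W^N$ and $W^Y$ by $o_P(1)$, uniformly for bounded $a$.

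At $a=0$, the means of $W^N$ and $W^Y$ are $O(n^{1/2}h^p)=o(1)$ by \eqref{eq:cancel}. By \eqref{eq:density} and then \eqref{eq:cancel}, uniformly in $x$, $z$ and bounded $a$,
\begin{align*}
\E W^N(x,z,a)&=-\int\{I(y\le z)-H(z)\}\,a^\top y\;q_n(x,1\mid y)\,dy+o(1)\\
&=-q_0(x,1)\,a^\top\mathrm{cov}\{Z,I(Z\le z)\}+o(1).
\end{align*}
The same holds for $W^Y$, with $q_0(x)$ in place of $-q_0(x,1)$.

\paragraph{Step 2: the estimators.}
Let $\mathcal U(a)=n^{-1/2}U(n^{-1/2}a)$, with $U$ as in \eqref{eq:gehan}. By \eqref{eq:cancel}, each coordinate of $\E(Z\mid X,\Delta)$ is $1/2+O(h^p)$. Thus $\E\mathcal U(0)=O(n^{1/2}h^p)=o(1)$. The Hoeffding projection of the bounded kernel in \eqref{eq:gehan} converges boundedly and pointwise to the projection $g_0$ under $P_0$. Hence
\[
\mathcal U(0)=n^{-1/2}\sum_{i=1}^n\{g_0(X_i,\Delta_i,Z_i)-\E_{P_n}g_0\}+o_P(1).
\]
The kernel of $\mathcal U(a)-\mathcal U(0)$ is bounded, and it is nonzero with probability $O(|a|n^{-1/2})$. This difference therefore has variance $O(|a|n^{-1/2})$ and mean $O(|a|)$. For fixed $a$, \eqref{eq:density} shows that the mean equals
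\[
-\iiint(y-y')(y-y')^\top a\;q_n(x,1\mid y)\,q_n(x\mid y')\,dy\,dy'\,dx+o(1).
\]
This tends to $-\Omega a$, where $\Omega$ is $\frac16\int q_0(x,1)q_0(x)\,dx$ times the identity matrix. We conclude that $\E|\mathcal U(a)-\mathcal U(0)+\Omega a|$ tends to zero and is $O(1+|a|)$.

The induced smoothed counterpart of $\mathcal U(a)$ is the average of $\mathcal U(a+\zeta)$ over a standard normal vector $\zeta$. By dominated convergence, it has the same expansion $\mathcal U(0)-\Omega a$. Integrating along the segment from $0$ to $a$ shows that either convex criterion, centred at $a=0$, equals $a^\top\Omega a/2-a^\top\mathcal U(0)+o_P(1)$. By R4, $\widehat a=\Omega^{-1}\mathcal U(0)+o_P(1)$.

Add the coordinates of $g_0$ to the class in Step 1. It follows that $W^N(\cdot,\cdot,\widehat a)$ and $W^Y(\cdot,\cdot,\widehat a)$ converge jointly to zero-mean Gaussian processes determined by $P_0$. These are continuous on $[-\infty,\infty]\times[0,1]^p$.

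\paragraph{Step 3: the integral.}
The law of $(X,\Delta)$ does not depend on $n$, and $\bh\to0$ in probability. Hence $\widehat\Lambda(x,\bh)\to e^x$ in probability, uniformly on $(-\infty,x_0]$, for each finite $x_0$. By \eqref{eq:Wsplit} and the continuous mapping theorem, $W$ converges on $\{x\le x_0\}$ to a zero-mean Gaussian process determined by $P_0$.

It remains to control the integral beyond $x_0$. We may assume that $|\widehat a|\le K$, and that $n$ is so large that $|n^{-1/2}a^\top z|\le1$ whenever $|a|\le K$. Comparison with the harmonic series gives
\[
\widehat\Lambda(x,\bh)\le1+\log\frac{n}{\max(1,\#\{i:\log X_i>x+1\})}\le O_P(1)+(1+L/2)e^{x+1},
\]
simultaneously for all $x$. The second inequality is R5, as the $X_i$ are exponential with rate $1+L/2$. Next, for integers $r\ge1$,
\[
\E\sup_{x\ge r,\;z,\;|a|\le K}|W^Y(x,z,a)|\lesssim\exp(-ce^r)
\]
for some $c>0$. For the centred part this is R1 with envelope $I(\log X\ge r-1)$. For the mean it follows from \eqref{eq:cancel} and \eqref{eq:density}. The integral in \eqref{eq:Wsplit} beyond an integer $x_0$ is bounded by
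\[
\sum_{r\ge x_0}\widehat\Lambda(r+1,\bh)\sup_{x\ge r,\;z,\;|a|\le K}|W^Y(x,z,a)| .
\]
By the two preceding bounds, this tends to zero in probability as $x_0\to\infty$, uniformly for large $n$. The limit of $W^Y$ inherits the same tail bound, so the convergence extends to $x\le\infty$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:blind}]
Each statistic is a continuous seminorm of $W$, so it has the same limit law under $P_n$ and $P_0$. The distribution function of a continuous seminorm of a tight zero-mean Gaussian element is positive and log-concave on $(0,\infty)$, and hence continuous there. Continuity gives (a), and positivity gives (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fit}}\label{app:fit}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Fix $t$ and $z$, and suppress them where possible. Put $\Psi(v)=S(v)R(v,t)-S(t)$. Then $\Psi(0)=\St(t)-S(t)$, and
\[
|\Psi(v)|=\big|\{S(v)-\St(v)\}R(v,t)+\St(t)-S(t)\big|\le2\err(z).
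\]
Censored observations have subdensity $S\mu G$, and $G(v)-G(t)=\int_v^t\mu G$. Taking expectations in \eqref{eq:xi} therefore gives, for $v<t$,
\[
\bar\xi_{v,t}=G(v)\Psi(v)-\int_v^t\Psi(u)\mu(u)G(u)\,du .
\]
This proves the bound. Since $\int_0^u\mu/G=1/G(u)-1$, Fubini's theorem gives
\[
\int_0^t\bar\xi_{v,t}\frac{\mu(v)}{G(v)}\,dv=\int_0^t\Psi\mu-\int_0^t\Psi\mu(1-G)=\int_0^t\Psi\mu G=\Psi(0)-\bar\xi_{0,t},
\]
which is \eqref{eq:identity}.
\end{proof}

\paragraph{The weights.}
Fix $j$, and put $x_Q=\min\{1,mH(Q)\}$. The count $n_Q$ is binomial, so $\E(1+n_Q)^{-1}\le\{mH(Q)\}^{-1}$ and $\E(1+n_Q)^{-2}\le2\{mH(Q)\}^{-2}$. Together with $w_Q\le m$, this gives
\[
\E\{w_QH(Q)\}\le x_Q,\qquad \E\{w_Q^2H(Q)^2\}\le2x_Q^2 .
\]
Also $\sum_Qx_Q\le\min(k_j,m)$ and $\max_Qx_Q\le\min(1,Am/k_j)$, and the product of these two bounds is $\omega_j^2$. Hence
\begin{equation}\label{eq:V}
V_j^2:=\sum_{Q\in\mathcal Q_j}w_Q^2H(Q)^2\qquad\text{satisfies}\qquad \E V_j^2\le2\omega_j^2 .
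\end{equation}
The weights are independent of the $m$ observations used in \eqref{eq:T}.

\paragraph{Part (a).}
In this part, constants may depend on $K_0$. Fix $j$ and $r$, and write $f_i=f_{ir}(t,z)$. Let $\bar f$ be the average of the $f_i$, and let $f^*$ be their mean given the weights. Then
\begin{equation}\label{eq:hoeff}
\frac1{m(m-1)}\sum_{i\ne i'}f_i^\top f_{i'}=|f^*|^2+2(\bar f-f^*)^\top f^*+U^\circ,
\end{equation}
where $U^\circ$ is the left side with each $f_i$ replaced by $f_i-f^*$. All suprema below are over $(t,z)$, and can be restricted to rational points.

For fixed $v$, the function $\xi_{v,t}I(Z\le z)$ is built by a fixed number of sums and products from $[0,1]$-valued families that are monotone in $t$ or in one coordinate of $z$. (Extend $R(X,t\mid Z)$ by $1$ for $t<X$.) These functions form a Euclidean class, with a covering bound depending only on $p$. The kernels $f_1^\top f_2$ are then Euclidean with envelope $\sum_Qw_QI(Z_1\in Q,Z_2\in Q)$, whose $L_2$ norm is $V_j$. By R2 and \eqref{eq:V},
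\[
\E\sup|U^\circ|\lesssim\omega_j/m .
\]
Lemma~\ref{lem:identity} and the Cauchy--Schwarz inequality give $|f^*|^2\le16\sum_Qw_QH(Q)\int_Q\err^2dH$. Therefore
\[
\E\sup|f^*|^2\lesssim\min(1,Am/k_j)/m\le\omega_j/m .
\]
Finally, $|\bar f-f^*|^2=(1-1/m)U^\circ+m^{-2}\sum_i|f_i-f^*|^2$. Here $|f_i|^2\le w_Q$ when $Z_i\in Q$, and $|f^*|^2\le\sum_Qw_QH(Q)$. As $\omega_j\le\min(k_j,m)$, we obtain
\[
\E\sup|\bar f-f^*|^2\lesssim\min(k_j,m)/m .
\]
By the last two displays and the Cauchy--Schwarz inequality, the middle term of \eqref{eq:hoeff} also has expected supremum norm $O(\omega_j/m)$. Since $\sum_r\nu_r\le2$, it follows that $\E\sup|\mathcal T_j|\lesssim\omega_j/m$. By Markov's inequality, the rejection probability is at most a constant times $K_1^{-1}\sum_j\kappa_j^{-1}\le4/K_1$. This is at most $\eta$ for large $K_1$.

\paragraph{Part (b).}
Choose $(t,z)$ at which the difference in \eqref{eq:dist} is at least $D_P(\St)/2$ in absolute value. The function $v\mapsto\xi_{v,t}$ has total variation at most $4$. In \eqref{eq:identity} we may thus replace $\bar\xi_{v,t}$ by $\bar\xi_{v_r,t}$ on $[v_r,v_r+1/m)$, with an error $O(1/m)$. This gives
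\[
\St(t\mid y)-S(t\mid y)=\sum_r\nu_r\,g_r(y)\,\bar\xi_{v_r,t}(y)+O(1/m),
\]
where $g_0=1+\int_0^{1/m}\mu/G$ and $g_r=m\int_{v_r}^{v_r+1/m}\mu/G$ for $r\ge1$. By C2, $\|g_r\|_s\lesssim1$.

Let $g_{rj}$ equal, on each $Q\in\mathcal Q_j$, the Taylor polynomial of $g_r$ of degree $\ell$ at the lower corner of $Q$, and put $g_{r,-1}=0$. Then $|g_r-g_{rj}|\lesssim k_j^{-s/p}$. All norms on polynomials of degree $\ell$ on the unit cube are equivalent, so $g_{rj}-g_{r,j-1}=\sum_{Q\in\mathcal Q_j}c_{rQ}^\top\phi_Q$ with $|c_{rQ}|\lesssim k_j^{-s/p}$. Summing over $j$, and using $k_J^{-s/p}+1/m\lesssim\rho_m$, we get
\begin{equation}\label{eq:multi}
D_P(\St)\lesssim\rho_m+\sum_{j=0}^Jk_j^{-s/p}D_j,\qquad
D_j=\sum_r\nu_r\sum_{Q\in\mathcal Q_j}\big|\E\{\phi_Q(Z)\,\xi_{v_r,t}\,I(Z\le z)\}\big| .
\end{equation}

Put $a_j=\{\kappa_j(1+k_j/m)\omega_j/m\}^{1/2}$. We claim that
\begin{equation}\label{eq:sum}
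\sum_{j=0}^Jk_j^{-s/p}a_j\lesssim\rho_m ,
\end{equation}
with an extra factor $(\log m)^2$ in the boundary case. Write $k_j=m^x$, where $0\le x\le\gamma$, and write $\rho_m=m^{-r_*}$. Then $k_j^{-s/p}a_j\lesssim\kappa_j^{1/2}m^{F(x)}$, where
\[
F(x)=-\frac{sx}{p}+\begin{cases}x/4-1/2,&A<\infty,\\ \max(x/4-1/2,\;x/2-3/4),&A=\infty .\end{cases}
\]
In both cases $F(0)=-1/2$ and $F(\gamma)=-\gamma s/p$, and the larger of these values is $-r_*$. If $A<\infty$, then $F$ is linear, with nonzero slope unless $s=p/4$. If $A=\infty$, then $F$ is linear on $[0,1]$ and on $[1,3/2]$, and $F(1)=-s/p-1/4\le-r_*-1/12$. Outside the boundary case, therefore, $F(x)\le-r_*-c\min(x,\gamma-x)$ for some $c>0$. The $j$th term in \eqref{eq:sum} is then at most a constant times $\rho_m\kappa_j^{1/2}2^{-cp\min(j,J-j)}$, which proves the claim. In the boundary case $F\equiv-1/2$, and $\sum_j\kappa_j^{1/2}\lesssim(\log m)^2$.

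Let $K_4$ be any given constant. If $K_2$ is large enough, \eqref{eq:multi} and \eqref{eq:sum} provide a nonrandom $j$ with $D_j\ge K_4a_j$. Let $\Theta$ be the mean of $\mathcal T_j(t,z)$ given the weights. Since $\sum_Qw_Q^{-1}=1+k_j/m$, the Cauchy--Schwarz inequality gives
\[
\Theta=\sum_r\nu_r\sum_Qw_Q\big|\E\{\phi_Q(Z)\,\xi_{v_r,t}\,I(Z\le z)\}\big|^2\ge\frac{D_j^2}{2(1+k_j/m)}\ge\frac{K_4^2\kappa_j\omega_j}{2m}.
\]
To bound the variance, stack the vectors $\nu_r^{1/2}f_{ir}(t,z)$ into a single vector $\mathbf f_i$, with conditional mean $\mathbf f^*$. Then $\Theta=|\mathbf f^*|^2$. When $Z_i\in Q$, the vector $\mathbf f_i$ is supported on the coordinates belonging to $Q$, and $|\mathbf f_i|^2\le2w_Q$. Given the weights, it follows that
\[
\E(\mathbf f_1^\top\mathbf f^*)^2\le2\Theta\max_Qw_QH(Q)\le2\Theta V_j,\qquad \E(\mathbf f_1^\top\mathbf f_2)^2\le4V_j^2 .
\]
The conditional variance of $\mathcal T_j(t,z)$ is thus at most a constant times $\Theta V_j/m+V_j^2/m^2$. By Chebyshev's inequality and \eqref{eq:V},
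\[
P\{\mathcal T_j(t,z)\le\Theta/2\}\lesssim\E\Big(\frac{V_j}{K_4^2\omega_j}+\frac{V_j^2}{K_4^4\omega_j^2}\Big)\lesssim K_4^{-2}+K_4^{-4}.
\]
Choose $K_4$ so that this probability is at most $\eta$ and $K_4^2\ge4K_1$. Then \eqref{eq:rule} holds with probability at least $1-\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first show that the Kaplan--Meier fit at the true coefficient is accurate enough, whatever the error law.

\begin{lemma}\label{lem:km}
Let $\St_{\beta_0}$ be the fit in Step 1 of the procedure, computed from $n$ observations at the true coefficient. Then $n\int\err^2dH=O_P(1)$, uniformly over $\cPA$.
\end{lemma}

\begin{proof}
The rescaled times $Te^{Z^\top\beta_0}$ and $Ce^{Z^\top\beta_0}$ are independent. Put $F_0=1-S_0$, $d\Lambda_0=dF_0/S_0(u-)$ and $\bar G(u)=P(Ce^{Z^\top\beta_0}\ge u)$, and define $\Gamma(x)=\int_{(0,x]}dF_0/\bar G$. By C2, $\bar G(u)\ge e^{-L}P(e^{Z^\top\beta_0}\ge u)$. Fubini's theorem then gives
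\begin{equation}\label{eq:Gamma}
\int\Gamma(e^{z^\top\beta_0})\,dH(z)\le e^L .
\end{equation}
The number $Y(u)$ at risk at rescaled time $u$ is binomial, with success probability $y(u)=S_0(u-)\bar G(u)$. Hence $\E\{I(Y>0)/Y\}\le2/(ny)$ and $P(Y=0)\le1/(ny)$.

Write $\widehat S=\widehat S_{\beta_0}$, and let $S^*$ be $S_0$ stopped at the largest observation. Let $M$ be the number of observed failures minus $\int Yd\Lambda_0$. We use three standard facts, which hold without continuity assumptions \citep{gill1980,gill1990}. First, $M$ is a martingale with $d\langle M\rangle\le Yd\Lambda_0$. Second, $\widehat S/S^*$ is a nonnegative martingale where $S_0>0$. So for $K>1$, with probability at least $1-1/K$, we have $\widehat S(u-)\le KS_0(u-)$ whenever $Y(u)>0$. Third, the Duhamel equation holds:
\[
S^*(x)-\widehat S(x)=\int_{(0,x]}\ \prod_{(u,x]}\{1-I(Y>0)\,d\Lambda_0\}\ \widehat S(u-)\frac{I\{Y(u)>0\}}{Y(u)}\,dM(u).
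\]
The product integral lies in $[0,1]$ and is monotone in $u$. On the event in the second fact, integration by parts therefore gives
\[
\sup_{u\le x}|S^*(u)-\widehat S(u)|\le2\sup_{u\le x}|M_K(u)|,\qquad
M_K=\int\min\{\widehat S(u-),KS_0(u-)\}\frac{I(Y>0)}{Y}\,dM .
\]
By Doob's inequality, $\E\sup_{u\le x}M_K(u)^2\le8K^2\Gamma(x)/n$.

The remaining error $S^*(x)-S_0(x)=\int_{(0,x]}I(Y=0)\,dF_0$ is nondecreasing in $x$. Its square is at most $2\int_{(0,x]}I\{Y(u)=0\}S_0(u-)\,dF_0(u)$, which has expectation at most $2\Gamma(x)/n$. Now put $x=e^{z^\top\beta_0}$ in both bounds and integrate with respect to $H$. The lemma follows from \eqref{eq:Gamma} and Markov's inequality.
\end{proof}

\paragraph{Part (a).}
By Lemma~\ref{lem:km}, there is $K_0$ such that, under every $P\in\cPA$, the fit $\St_{\beta_0}$ satisfies $\int\err^2dH\le K_0/m$ with probability at least $1-\alpha/2$. Take $K_1$ and $K_2$ from Proposition~\ref{prop:fit} with $\eta=1/4$. On that event, and given the training sample, the blocks reject $\St_{\beta_0}$ independently, each with probability at most $1/4$. By Hoeffding's inequality, the level is at most $\alpha/2+e^{-B/8}$, which is at most $\alpha$ for large $n$.

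Now let $d(P)\ge K_2\rho_m$, and condition on the training sample. Every $\St_\beta$ is an AFT fit, so $D_P(\St_\beta)\ge d(P)$. Each block therefore rejects $\St_\beta$ with probability at least $3/4$. We need this to hold for the frequencies simultaneously in $\beta$, as in the usual median-of-means argument.

For any fixed data in the blocks, consider the affine functions of $\beta$
\[
0,\qquad \log v_r\ \ (r\ge1),\qquad \log X_i,\qquad \log X_l+(Z_l-Z_i)^\top\beta ,
\]
where $i$ runs over the blocks and $l$ over the training sample. As a function of $\log t$, $\St_\beta(t\mid Z_i)$ is a step function. It jumps only at numbers of the last type, and its values depend only on their order. Thus $\mathcal T_j(t,z)$ depends on $(\beta,t)$ only through the order, including ties, of the listed numbers and $\log t$. After the supremum over $t$ is taken, all $B$ decisions depend on $\beta$ only through the order of the listed numbers. That order is determined by the signs of $O(n^4)$ affine functions on $\mathbb R^p$, which have $O(n^{4p})$ sign patterns.

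By R3 with $\varepsilon=1/5$, except with probability $O(n^{4p}e^{-B/800})$, every $\St_\beta$ is rejected by a fraction at least $3/4-1/5>1/2$ of the blocks. For $K_3=800(4p+1)$ this probability tends to zero, uniformly in $P$. Since $m\asymp n/\log n$, part (a) follows.

\paragraph{Part (b).}
Compute the assumed AFT fit from half of the sample, and apply \eqref{eq:rule} once to the other half, with $m=\lfloor n/4\rfloor$. Choose $K_0$ so that $\int\err^2dH\le K_0/m$ with probability at least $1-\alpha/2$ on $\mathcal N$, and use Proposition~\ref{prop:fit} with $\eta=\alpha/2$. The level on $\mathcal N$ is then at most $\alpha$. Every realization $\St$ of the fit satisfies $D_P(\St)\ge d(P)$, which gives the power. Lemma~\ref{lem:km} supplies such a fit when $\beta_0$ is given.

In the boundary case, both parts use the separation $K_2\rho_m(\log m)^2$ from Proposition~\ref{prop:fit}. \qed

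\end{document}
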